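# THE PRICE OF AFFINE INVARIANCE IN THE DERIVATIVE-FREE SOLUTION OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## SCOPE:

Newton's method produces the same iterates in every affine system of coordinates. Paloschi and Perkins [1988] recovered part of this property for Quasi-Newton methods. They allow any linear change of the equations, but only diagonal changes of the variables.

This paper asks what is lost when the restriction to diagonal matrices is removed. The question is treated for all deterministic methods which use function values only, whether or not they are based on an update formula.

## SUMMARY

We consider $n$ equations with a Lipschitz continuous Jacobian, together with an initial matrix for which the chord iteration contracts. Arithmetic is exact. The order of a method is measured after a fixed number of function evaluations, as the initial point tends to the solution, and must hold for every such problem.

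For $2^{J-1}<p\le 2^J$, the number of evaluations which a deterministic affine invariant method needs to reach order $p$ is shown to lie between $J(n+1)-J(J-1)/2$ and $J(n+1)$. It is also never less than $Jn/2$. With $2n$ evaluations the best order is exactly 2, whereas order $n+1$ is possible if only diagonal changes of the variables are considered. For every $p\ge n+1$, full invariance multiplies the cost by at least $\frac18\log_2(n+1)$.

The upper bound comes from an explicit method which uses no inner product and needs no assumption of linear independence.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R^n$. We wish to approximate a solution $x_*$ of

$$f(x)=0, \tag{1}$$

given a point $x_0$ and a nonsingular approximation $B_0$ to the Jacobian.

A *method with $N$ evaluations* is a deterministic rule which produces points $x_1,\dots,x_N$, where $x_k$ is an arbitrary function of $x_0$, $B_0$ and $f(x_0),\dots,f(x_{k-1})$. Its result is $x_N$. Nothing is assumed about continuity, storage or arithmetic cost, so secant updates, finite differences, line searches and restarts are all included. A method which stops early is understood to repeat its last point.

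A change of scale is given by nonsingular matrices $S_x,S_f$ and a vector $v$:

$$\bar x=S_xx+v,\qquad \bar f(\bar x)=S_ff(x),\qquad \bar B_0=S_fB_0S_x^{-1}. \tag{2}$$

A method is *affine invariant* if, for every such change, the points generated for the new problem are $\bar x_k=S_xx_k+v$. It is *diagonally invariant* if this holds whenever $S_x$ is diagonal.

Write $|\cdot|$ for the Euclidean norm, fix any $\delta\in(0,1)$, and put

$$g(x)=B_0^{-1}f(x),\qquad T(x)=x-g(x). \tag{3}$$

We call $(f,B_0)$ *admissible* if $f$ is differentiable and, for some $b$ and all $x,y$,

$$|T'(x)|\le\delta,\qquad |T'(x)-T'(y)|\le b\,|x-y|. \tag{4}$$

This is a global form of the usual hypotheses of the local theory of Broyden, Dennis and Moré [1973]. It makes $x_*$ exist and be unique. A method *has order $p$* if, for every admissible pair,

$$|x_N-x_*|=O(|x_0-x_*|^p)\quad\text{as }x_0\to x_*. \tag{5}$$

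The constant in (5) may depend on the pair. Let $N_A(p)$ and $N_D(p)$ be the least numbers of evaluations with which an affine invariant method and a diagonally invariant method, respectively, can have order $p$. Define

$$L_J=\sum_{j=0}^{J-1}\max\{\,n+1-j,\ \lceil n/2\rceil\,\}. \tag{6}$$

Our main result is the following.

**Theorem 1.1:**

Let $J\ge1$ be an integer and $2^{J-1}<p\le2^J$. Then

$$L_J\le N_A(p)\le J(n+1). \tag{7}$$

On the other hand, $N_D(p)\le k(n+q)$ for all positive integers $k,q$ with $(q+1)^k\ge p$.

The method of Broyden [1965] depends on an inner product in the space of the variables; see Griewank [2012] for a survey. Paloschi and Perkins [1988] removed its dependence on the units of the separate variables. The sequential secant method (Wolfe [1959], Barnes [1965]) needs no inner product once it has been started, but its classical order holds only while the iterates stay in general position (Ortega and Rheinboldt [1970]). The safeguards of Gragg and Stewart [1976] and of Gay and Schnabel [1978] bring an inner product back. Theorem 1.1 shows that no affine invariant safeguard can give a worst-case order, in the sense of (5), comparable with that of diagonally invariant methods in high dimension.

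Bounds on the order of arbitrary methods go back to Brent, Winograd and Wolfe [1973] and Kung and Traub [1974] for one equation. Castro Marín [2026] obtains the Kung–Traub bound $2^{N-1}$ for systems by a reduction to one variable. Brent [1973] and Jankowska [1979] study the efficiency of multivariate difference and secant methods. None of these results separates invariant methods from the others, and we know of no earlier bound which does so for the order obtainable from function values.

In section 2 we define two invariant methods, and in section 3 we find their orders. Section 4 contains the lower bound, which is the main part of the work. In section 5 the two kinds of invariance are compared.

## 2. TWO INVARIANT METHODS

Each method consists of cycles which take a point $x$ to a new point $x^+$.

**Method 1.** Fix $\gamma$ with $\delta<\gamma<1$.

1. Starting from $u_0=x$, compute $u_{i+1}=T(u_i)$ and $d_i=u_{i+1}-u_i$. Stop at the first $k$ for which $d_k$ lies in the span of $d_0,\dots,d_{k-1}$.
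2. Write $\sum_{i=0}^kc_id_i=0$ with $c_k=1$, and let $\zeta_1,\dots,\zeta_k$ be the complex roots of $P(t)=\sum c_it^i$.
3. Put $\zeta_i'=\zeta_i$ if $|\zeta_i|\le\gamma$, and $\zeta_i'=0$ otherwise. Define

$$Q(t)=\prod_{i=1}^k\frac{t-\zeta_i'}{1-\zeta_i'}=\sum_{i=0}^ka_it^i,\qquad x^+=\sum_{i=0}^ka_iu_{i+1}. \tag{8}$$

The $a_i$ are real and add up to one. Since $k\le n$, a cycle uses at most $n+1$ evaluations.

If no root is replaced, this is essentially the Steffensen method of Henrici [1964], or the minimal polynomial extrapolation of Cabay and Jackson [1976]. The known proofs of quadratic convergence for those methods need additional hypotheses (Smith, Ford and Sidi [1987], Sidi [2018]). Scieur, d'Aspremont and Bach [2016] stabilise such extrapolations by a regularisation which uses an inner product. The replacement of roots in step 3 uses none.

**Method 2.** Fix an integer $q\ge1$. Start with $u=x$ and $B=I$, with no column of $B$ marked. Repeat the following until $u$ has been moved $q$ times, and then set $x^+=u$.

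1. Compute $h=-B^{-1}g(u)$. If $B$ is singular, end the cycle.
2. If $[h]_i\ne0$ for some unmarked $i$, take the first such $i$. Replace column $i$ of $B$ by $\big(g(x+[h]_ie^i)-g(x)\big)/[h]_i$, where $e^i$ is the $i$-th unit vector, and mark it.
3. If there is no such $i$, move $u$ to $u+h$.

A cycle uses at most $n+q$ evaluations. This is the method of Shamanskii [1967], with difference steps chosen so as not to depend on the units of the variables.

**Lemma 2.1:**

Method 1 is affine invariant and method 2 is diagonally invariant.

**Proof:**

Under (2) we have $\bar g(\bar x)=S_xg(x)$. In method 1 this gives $\bar u_i=S_xu_i+v$ and $\bar d_i=S_xd_i$. Hence $k$, $P$ and $Q$ are unchanged, and $\sum a_i=1$ gives $\bar x^+=S_xx^++v$.

In method 2, let $S_x$ be diagonal. By induction $\bar B=S_xBS_x^{-1}$ and $\bar h=S_xh$, the same columns are marked, and the evaluation points correspond. ∎

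## 3. CONVERGENCE RESULTS

The first estimate holds in any norm, and the method does not need to know which one.

**Theorem 3.1:**

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and let $f(x_*)=0$. Suppose that

$$\|T'(y)\|\le\delta,\qquad \|T'(y)-T'(x_*)\|\le b\|y-x_*\|$$

on a ball with centre $x_*$ which contains $x$. Then a cycle of method 1 satisfies

$$\|x^+-x_*\|\le\frac{\kappa^k\,b}{(1-\delta)^2}\|x-x_*\|^2,\qquad 
\kappa=\max\Big\{\frac{\gamma+\delta}{1-\gamma},\ \delta\,\frac{\gamma+\delta}{\gamma-\delta}\Big\}. \tag{9}$$

In particular, if $\delta=1/5$ and $\gamma=1/3$, then $\|x^+-x_*\|\le\frac54b\|x-x_*\|^2$ in every dimension.

**Proof:**

Put $A=T'(x_*)$, $e_i=u_i-x_*$ and $E=b\|e_0\|^2/(2(1-\delta))$. We have $\|e_i\|\le\delta^i\|e_0\|$ and $\|e_{i+1}-Ae_i\|\le\frac b2\|e_i\|^2$. Summing, as in Sidi [2018], gives

$$e_i=A^ie_0+\eta_i,\qquad \|\eta_i\|\le\delta^{i-1}E .$$

The relation $\sum c_id_i=0$ now reads $(I-A)P(A)e_0=\sum c_i(\eta_{i+1}-\eta_i)$. Since $\sum|c_i|\delta^i\le\prod(\delta+|\zeta_i|)$, it follows that

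$$\|P(A)e_0\|\le\frac{(1+\delta)E}{\delta(1-\delta)}\prod_{i=1}^k(\delta+|\zeta_i|). \tag{10}$$

The rational function

$$W(t)=\frac{Q(t)}{P(t)}=\prod_{|\zeta_i|\le\gamma}\frac1{1-\zeta_i}\ \prod_{|\zeta_i|>\gamma}\frac t{t-\zeta_i}$$

has a real Taylor series which converges for $|t|\le\gamma$. Majorising the series of each factor, we obtain

$$\|W(A)\|\le\prod_{|\zeta_i|\le\gamma}\frac1{1-\gamma}\ \prod_{|\zeta_i|>\gamma}\frac{\delta}{|\zeta_i|-\delta}.$$

Together with (10) and $Q(A)=W(A)P(A)$, this yields

$$\|AQ(A)e_0\|\le\frac{1+\delta}{1-\delta}E\kappa^k .$$

Since $\delta\le\kappa$, we also have

$$\Big\|\sum a_i\eta_{i+1}\Big\|\le E\sum|a_i|\delta^i\le E\prod_{i=1}^k\frac{\delta+|\zeta_i'|}{|1-\zeta_i'|}\le E\kappa^k .$$

By (8), $x^+-x_*=AQ(A)e_0+\sum a_i\eta_{i+1}$, and (9) follows. For the stated values $\kappa=4/5$, and $k\ge1$ unless $x=x_*$. ∎

**Theorem 3.2:**

A cycle of method 2 has order $q+1$.

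**Proof:**

Let $(f,B_0)$ be admissible, let $A=T'(x_*)$, and let $\varepsilon=|x-x_*|$ be small. We show by induction that $|u-x_*|\le\varepsilon$ and that every marked column of $B$ is within $O(\varepsilon)$ of the same column of $I-A$.

If this holds, then $B=I-AD+O(\varepsilon)$, where $D$ is the orthogonal projector on the marked coordinates. Thus $|B^{-1}|\le2/(1-\delta)$ and $|h|\le4|u-x_*|/(1-\delta)$. A new column is therefore a difference quotient between points within $O(\varepsilon)$ of $x_*$, and by (4) it has the required accuracy.

When $u$ is moved we have $h=Dh$, so $Bh=(I-A)h+O(\varepsilon|h|)$. Hence

$$(I-A)(u+h-x_*)=(I-A)(u-x_*)-g(u)+O(\varepsilon|h|)=O(\varepsilon|u-x_*|).$$

Each of the $q$ moves thus multiplies the error by $O(\varepsilon)$. ∎

## 4. A LIMIT FOR ALL AFFINE INVARIANT METHODS

We prove the lower bound for any finite degree of smoothness. Theorem 1.1 needs only $s=2$.

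**Theorem 4.1:**

Let $s\ge2$ and $J\ge0$ be integers, and consider an affine invariant method with $N<L_{J+1}$ evaluations. There exist a function $f$ of class $C^s$, with $(f,I)$ admissible, and a sequence of initial points $x_0\to x_*$ along which

$$|x_N-x_*|\,/\,|x_0-x_*|^p\to\infty\qquad\text{for every }p>s^J .$$

We will answer the requests of the method first and construct the function afterwards, as in the resisting oracle arguments of Nemirovsky and Yudin [1983]. Here the coordinates, too, are chosen afterwards, which is what invariance permits. We keep many explanations of the answers at once, each of which takes account of only a few linear combinations of the variables. A very long vector in a direction ignored by all of them can be given any required meaning in each, at the cost of a very small perturbation.

In this section $C$ denotes constants which depend only on $n,N,s,\delta$. We write $\|\phi\|_s$ for the supremum of the norms of the derivatives of $\phi$ of orders $0,\dots,s$. We use the metric $\rho(y,y')=\min\{1,|y-y'|\}$. Put

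$$G=4n(n+1)(N+1)^n,\qquad \Gamma=\Big\{\frac{i\delta}{2G}:1\le i\le G\Big\},\qquad \eta=\frac1{n+1}\Big(\frac{\delta}{2G}\Big)^n. \tag{11}$$

### 4.1 Two interpolation lemmas

**Lemma 4.2:**

If $P$ is a polynomial of degree at most $d\le n$ with $P(1)=1$, then $|P|<\eta$ at no more than $d$ points of $\Gamma$.

**Proof:**

Otherwise Lagrange interpolation at $d+1$ such points gives $|P(1)|<(d+1)\eta(2G/\delta)^d\le1$. ∎

The next lemma is a simple case of the extension theorem of Whitney [1934].

**Lemma 4.3:**

Let $m\le n$ and $k\le N+1$. Suppose that $y_0,\dots,y_k\in\mathbb R^m$ are distinct and that $\nu_0,\dots,\nu_k\in\mathbb R^m$ satisfy $|\nu_i-\nu_j|\le c\,\rho(y_i,y_j)^s$. Then there is a $C^\infty$ map $\phi$, equal to $\nu_i$ near each $y_i$, with $\|\phi-\nu_0\|_s\le Cc$.

**Proof:**

Begin with $\phi\equiv\nu_0$. Suppose that $y_0,\dots,y_{i-1}$ have been dealt with and that $\|\phi-\nu_0\|_s\le M$. Let $\sigma=\rho(y_i,y_j)$ be the least distance from $y_i$ to these points. On the ball of radius $\sigma$ about $y_i$, the derivative of order $l\le s$ of $\phi-\nu_i$ is bounded by $C(M+c)\sigma^{s-l}$. This is immediate if $\sigma=1$, and follows from Taylor's formula at $y_j$ if $\sigma<1$.

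Let $\beta$ be a fixed smooth function, equal to 1 near the origin and to 0 outside the ball of radius $1/2$. Subtract $\beta((y-y_i)/\sigma)\,(\phi(y)-\nu_i)$ from $\phi$. The new map equals $\nu_i$ near $y_i$ and is unchanged near the earlier points. By Leibniz's rule it satisfies the bound with $C(M+c)$ in place of $M$. There are at most $N+1$ such steps. ∎

### 4.2 Records and models

We run the method with $x_0=0$ and $B_0=I$. A *record* is a list of pairs $(x_i,t_i)$ with distinct $x_i$. It means that the method has been told $f(x_i)=x_i-t_i$.

**Definition:** A *model* is a triple $(\Pi,A,z)$, where $\Pi$ is an $m\times n$ matrix with $m\le n$, $A$ is an $m\times m$ diagonal matrix with distinct entries from $\Gamma$, and $z\in\mathbb R^m$. Given a record, the *nodes* $y_i$ and *values* $\nu_i$ of the model are

$$y_i=\Pi x_i,\quad \nu_i=\Pi t_i-A\Pi x_i,\qquad y_*=z,\quad \nu_*=(I-A)z .$$

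The model *fits* the record with constant $c$ and margin $\mu$ if

$$|\nu_i-\nu_j|<c\,\rho(y_i,y_j)^s\quad\text{for all }i\ne j,\text{ the index }*\text{ included}, \tag{12}$$

$$|y_i-z|>\mu\quad\text{for all }i\ne *. \tag{13}$$

The inequalities are strict. Hence the nodes are distinct, and the fit survives any sufficiently small change of $\Pi$.

**Lemma 4.4:**

Suppose that a model fits a record of at most $N+1$ pairs, with constant $c$ and margin $\mu$. Then there exist a map $T$ with $T(x_i)=t_i$, a point $x_*$ and a nonsingular matrix $S$ such that, with $\bar x=S(x-x_*)$,

$$S(T(x)-x_*)=\hat A\bar x+\Phi(\bar x),\qquad \hat A=\mathrm{diag}(A,0). \tag{14}$$

Here $\Phi$ is smooth, vanishes near the origin and satisfies $\|\Phi\|_s\le Cc$. Moreover $|\bar x_0|=|z|$, and $|\bar x_i|>\mu$ for every recorded point.

**Proof:**

After a small change, $\Pi$ has rank $m$. Choose $n-m$ further rows $\Pi'$ which complete it to a nonsingular matrix. Lemma 4.3, with $y_*$ listed first, gives a map $\phi$ with $\|\phi-\nu_*\|_s\le Cc$. Since the nodes are distinct, there is also a smooth map $\psi$ of compact support, zero near $z$, with $\psi(y_i)=\Pi't_i$. Define $T$ and $x_*$ by

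$$\Pi T(x)=A\Pi x+\phi(\Pi x),\qquad \Pi'T(x)=\psi(\Pi x),\qquad \Pi x_*=z,\qquad \Pi'x_*=0 .$$

Then $T(x_i)=t_i$. Let $S$ have the rows of $\Pi$ followed by those of $\epsilon\Pi'$. Writing $\bar x=(w,w')$ with $w\in\mathbb R^m$, we obtain (14) with

$$\Phi(\bar x)=\big(\phi(z+w)-\nu_*,\ \epsilon\,\psi(z+w)\big).$$

The bound on $\Phi$ holds for small $\epsilon>0$. Finally, $\bar x_0=(-z,0)$ and $|\bar x_i|\ge|y_i-z|>\mu$. ∎

We now give two ways of extending a record. In the second, one answer serves many models.

**Lemma 4.5:**

Let a model fit a record with constant $c$ and margin $\mu$. Let $x$ be such that $y=\Pi x$ is not a node and $|y-z|>\mu$. Let $y_i$ be a node nearest to $y$, possibly $y_*$, and put $w=Ay+\nu_i$.

(a) If $\Pi t=w$, the model fits the record extended by $(x,t)$, with constant $2^sc$ and margin $\mu$.

(b) Let $\Pi u=0$, and let $\xi$ be a row vector with $\xi u=1$. For all large $\Lambda$, the model $(\Pi+\Lambda^{-1}w\xi,\,A,\,z)$ fits the record extended by $(x,\Lambda u)$, with constant $2^sc$ and margin $\mu$.

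**Proof:**

In (a) the new node is $y$ and its value is $\nu_i$. So (12) holds between $y$ and $y_i$. For $j\ne i$ we have $\rho(y_i,y_j)\le2\rho(y,y_j)$, and therefore $|\nu_i-\nu_j|<2^sc\,\rho(y,y_j)^s$.

In (b) the new matrix maps $\Lambda u$ exactly to $w$, and it tends to $\Pi$ as $\Lambda\to\infty$. All nodes and values thus tend to those just considered, for which the inequalities are strict. ∎

### 4.3 Choosing the answers

The following lemma does not use invariance.

**Lemma 4.6:**

Let $N<L_{J+1}$, $0<c\le1/2$ and $0<r\le1$. Any method with $N$ evaluations can be answered so that the record contains all of $x_0,\dots,x_N$ and is fitted by a model with $|z|<r$, constant $c$ and margin $c'r^{s^J}$. Here $c'>0$ depends only on $c,n,N,s,\delta,J$.

**Proof:**

Put $c_0=2^{-(2s+1)(N+1)}c$ and

$$R_0=\frac r3,\qquad \mu_j=\frac{\eta R_j}{3G},\qquad R_{j+1}=\frac{c_0\,\mu_j^s}{4n}. \tag{15}$$

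Then $\mu_{j+1}\le\mu_j/4$, and $\mu_J$ has the form $c'r^{s^J}$. Put also

$$m^*=\lfloor n/2\rfloor+1,\qquad m_j=\min\{j,m^*\},\qquad d_j=n-m_j .$$

We give an answer at $x_N$ as well. A repeated point receives its previous answer and is not counted. The new points are divided into stages $j=0,1,\dots$, where stage $j$ contains

$$d_j+1=\max\{n+1-j,\lceil n/2\rceil\}$$

points. Since $N+1\le L_{J+1}$, the run ends in a stage $j\le J$.

Stage $j$ starts from one model $(\Pi,A,z)$ with $m_j$ rows and rank $m_j$. For $j=0$ the model and the record are empty, and the constant is $c_0$. For $j\ge1$ the model fits the record with margin $\mu_{j-1}$ and some constant $\tilde c\ge c_0$.

*Opening a stage.* We replace the model by a finite family $(\Pi_\theta,A_\theta,z_\theta)$.

Case I: $j<m^*$. For every $\theta\in\Gamma$ which is not an entry of $A$, take

$$\Pi_\theta=\begin{pmatrix}\Pi\\0\end{pmatrix},\qquad A_\theta=\mathrm{diag}(A,\theta),\qquad z_\theta=\Big(z,\ \frac{R_j}{1-\theta}\Big).$$

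Case II: $j\ge m^*$. For every $\theta\in\{1/G,2/G,\dots,1\}^{m^*}$, take

$$\Pi_\theta=\Pi,\qquad A_\theta=A,\qquad z_\theta=z+R_j(I-A)^{-1}\theta .$$

The recorded nodes and values are unchanged, apart from an added zero coordinate in case I. For $j\ge1$, the value $\nu_*$ moves by at most $nR_j\le c_0\mu_{j-1}^s$, and $z$ moves by at most $2nR_j\le\mu_{j-1}/2$. Since $\rho(y_i,z)\ge\mu_{j-1}$, we have $\rho(y_i,z_\theta)\ge\rho(y_i,z)/2$ and

$$|\nu_i-(I-A_\theta)z_\theta|<2\tilde c\,\rho(y_i,z)^s\le2^{s+1}\tilde c\,\rho(y_i,z_\theta)^s .$$

So every member of the family fits with constant $2^{s+1}\tilde c$ and margin $\mu_j$.

Each answer below multiplies the constant by $2^s$. There are at most $N+1$ openings and $N+1$ answers, so the constant never exceeds $c$. The vector $z$ changes only at openings, so at all times

$$|z_\theta|\le2R_0+\tfrac12\sum_j\mu_j<r.$$

It follows that $\Pi_\theta\ne0$ whenever the record is not empty. Otherwise (12) would give $|(I-A_\theta)z_\theta|<|z_\theta|/2$, which is false.

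*The property maintained during a stage.* Write $d=d_j$ and $R=R_j$. After $k\le d$ answers in the stage, the remaining members will satisfy the following.

(H) All $\Pi_\theta$ vanish on a common subspace $K$ of dimension $d-k$. There is a polynomial $\pi(\lambda)$ of degree less than $k$, whose coefficients are row vectors independent of $\theta$, such that:

- in case I, the last row of $\Pi_\theta$ is $\pi(\theta)$;
- in case II, row $a$ of $\Pi_\theta$ is $\pi_a^0+[\theta]_a\,\pi(\lambda_a)$, where $\lambda_a=[A]_{aa}$ and $\pi^0_a$ is independent of $\theta$.

For $k=0$ this holds with $K=\ker\Pi$ and $\pi=0$. Suppose that it holds for $k$, and let $x$ be the next new point.

*Step 1: separating the nodes.* Replace every $\Pi_\theta$ by $\Pi_\theta V$, with one nonsingular matrix $V$ chosen so that $\Pi_\theta V(x-x_i)\ne0$ for all $\theta$ and all recorded $x_i$. These conditions exclude finitely many proper subspaces of matrices. We can therefore take $V$ so close to $I$ that all the fits survive. Property (H) persists with $V^{-1}K$, $\pi V$ and $\pi_a^0V$.

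*Step 2: keeping the margin.* Discard every $\theta$ for which $|\Pi_\theta x-z_\theta|\le\mu_j$. We claim that at most a fraction $2n/G$ of the original family of the stage is lost. The polynomial

$$P(\lambda)=1-(1-\lambda)\,\pi(\lambda)x/R$$

has degree at most $d$, and $P(1)=1$.

In case I, the last coordinate of $\Pi_\theta x-z_\theta$ is $-RP(\theta)/(1-\theta)$. As $\eta R>\mu_j$, lemma 4.2 shows that at most $n$ members are discarded. The original family has at least $G-n\ge G/2$ members.

In case II, $d=\lceil n/2\rceil-1<m^*$. By lemma 4.2 there is an index $a$ with $|P(\lambda_a)|\ge\eta$. Coordinate $a$ of $\Pi_\theta x-z_\theta$ is

$$\pi_a^0x-[z]_a-[\theta]_a\,\frac{RP(\lambda_a)}{1-\lambda_a}.$$

Different values of $[\theta]_a$ give numbers which differ by at least $\eta R/G=3\mu_j$. So all discarded members have the same $[\theta]_a$, and they form a fraction at most $1/G$. This proves the claim.

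*Step 3: the answer when $k<d$.* For each remaining $\theta$ choose a node nearest to $\Pi_\theta x$. There are at most $N+1$ indices. Keep only the members which have the most frequent index $i$.

Choose $u\in K$, $u\ne0$, and a row vector $\xi$ with $\xi u=1$. Answer $t=\Lambda u$, with $\Lambda$ so large that lemma 4.5(b) applies to every member, and change the matrices as in that lemma. They now vanish on $K\cap\ker\xi$, which has dimension $d-k-1$.

The vector $w$ of the lemma is

$$w_\theta=\begin{cases}A_\theta\Pi_\theta x+(I-A_\theta)z_\theta&\text{if }i=*,\\ A_\theta\Pi_\theta(x-x_i)+\Pi_\theta t_i&\text{otherwise.}\end{cases}$$

In both cases I and II, the polynomial $\pi$ is therefore replaced by $\pi+\Lambda^{-1}\omega\,\xi$, where

$$\omega(\lambda)=\begin{cases}\lambda\,\pi(\lambda)x+R&\text{if }i=*,\\ \lambda\,\pi(\lambda)(x-x_i)+\pi(\lambda)t_i&\text{otherwise.}\end{cases}$$

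In case II each $\pi_a^0$ also changes, by a vector independent of $\theta$. Since $\omega$ has degree at most $k$, property (H) holds for $k+1$.

*Step 4: the answer when $k=d$.* Keep any one remaining member. Its matrix has $m_{j+1}\le n$ rows. Change it slightly so that it has full rank, preserving the fit and the conditions obtained in steps 1 and 2. The equation $\Pi t=w$ is now solvable, and we answer by lemma 4.5(a). This ends the stage and provides the model for the next one.

*The family is never empty.* In one stage, step 3 is used at most $n$ times and step 2 at most $n+1$ times. By (11), the remaining fraction is always at least

$$(N+1)^{-n}-2n(n+1)/G>0 .$$

When $x_N$ has been answered, any remaining model fits with constant $c$ and margin $\mu_j\ge\mu_J$. ∎

### 4.4 A single function

Lemma 4.6 gives a different problem for each $r$. We now combine infinitely many of them.

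**Proof of theorem 4.1:**

For $\ell=1,2,\dots$ put $\epsilon_\ell=2^{-\ell}/(10(N+1)^2)$ and $c_\ell=\alpha\,2^{-\ell}\epsilon_\ell^s$. The number $\alpha\in(0,1]$ will be fixed below in terms of $n,N,s,\delta$. Choose $r_\ell\le2^{-\ell}$ so small that the margin in lemma 4.6, for $c=c_\ell$ and $r=r_\ell$, is at least $r_\ell^{\,s^J+1/\ell}$.

Apply lemmas 4.6 and 4.4, and then use invariance with $S_x=S_f=S$ and $v=-Sx_*$. This change leaves $B_0=I$ unaltered. We obtain a function $x-\hat A_\ell x-\Phi_\ell(x)$ on which the method generates nonzero points $x^\ell_0,\dots,x^\ell_N$.

By invariance again, we may multiply these points by any $\tau_\ell\in[1,3]$ and replace $\Phi_\ell(x)$ by $\tau_\ell\Phi_\ell(x/\tau_\ell)$. After doing so,

$$|x_0^\ell|\le3r_\ell,\qquad |x_N^\ell|\ge r_\ell^{\,s^J+1/\ell},\qquad \|\Phi_\ell\|_s\le Cc_\ell. \tag{16}$$

The set $\Gamma$ does not depend on $\ell$, so there are only finitely many possible matrices $\hat A_\ell$. We keep an infinite set of indices $\ell$ which share the same matrix $\hat A$.

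Let $I_\ell$ be the union of the closed intervals of half-length $\epsilon_\ell$ centred at the numbers $\log|x_i^\ell|$. We choose the $\tau_\ell$ in succession so that the sets $I_\ell$ are disjoint. This is possible because the excluded values of $\log\tau_\ell$ have measure at most

$$(N+1)^2\sum_{k<\ell}2(\epsilon_k+\epsilon_\ell)\le0.4<\log3 .$$

With a one-dimensional $\beta$ as in lemma 4.3, define

$$\chi_\ell(t)=1-\prod_{i=0}^N\Big(1-\beta\Big(\frac{t-\log|x_i^\ell|}{\epsilon_\ell}\Big)\Big),\qquad \Psi_\ell(x)=\chi_\ell(\log|x|)\,\Phi_\ell(x),$$

and $\Psi_\ell(0)=0$. The map $\Psi_\ell$ is smooth. It equals $\Phi_\ell$ at the points of run $\ell$ and vanishes at the points of all the other runs.

For $l\le s$, the derivative of order $l$ of $\chi_\ell(\log|x|)$ is bounded by $C\epsilon_\ell^{-s}|x|^{-l}$. That of $\Phi_\ell$ is bounded by $Cc_\ell\min\{1,|x|\}^{s-l}$, because $\Phi_\ell$ vanishes near the origin. Leibniz's rule gives

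$$\|\Psi_\ell\|_s\le C\epsilon_\ell^{-s}c_\ell=C\alpha2^{-\ell}.$$

We fix $\alpha$ so that $C\alpha\le\delta/2$, and set

$$f(x)=x-\hat Ax-\sum_\ell\Psi_\ell(x).$$

The series converges in the norm $\|\cdot\|_s$, and $|\hat A|\le\delta/2$. Hence $f$ is of class $C^s$, the pair $(f,I)$ is admissible, and $x_*=0$.

Started at $x_0^\ell$, the method receives from $f$ exactly the values of run $\ell$, so it returns $x_N^\ell$. By (16),

$$|x_N^\ell|\,/\,|x_0^\ell|^p\ge3^{-p}\,r_\ell^{\,s^J+1/\ell-p},$$

which tends to infinity for every $p>s^J$. ∎

## 5. COMPARISON OF THE TWO KINDS OF INVARIANCE

**Proof of theorem 1.1:**

By lemma 2.1 and theorem 3.1, $J$ cycles of method 1 form an affine invariant method of order $2^J$ with at most $J(n+1)$ evaluations. If $N<L_J$, then theorem 4.1, with $s=2$ and $J-1$ in place of $J$, excludes every order greater than $2^{J-1}$. This proves (7).

By lemma 2.1 and theorem 3.2, $k$ cycles of method 2 form a diagonally invariant method of order $(q+1)^k$ with at most $k(n+q)$ evaluations. ∎

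**Corollary 5.1:**

(a) If $J\ge1$ and $J(n+1)\le N\le J(n+1)+n-J(J+1)/2$, the greatest order of an affine invariant method with $N$ evaluations is exactly $2^J$.

(b) If $n\to\infty$ and $p>1$ satisfies $\log p=o(n)$, then $N_A(p)=(1+o(1))\,n\lceil\log_2p\rceil$.

(c) For every $p\ge n+1$ we have $N_A(p)\ge\frac18\log_2(n+1)\,N_D(p)$.

**Proof:**

Parts (a) and (b) follow from (7) and the inequality $L_J\ge J(n+1)-J(J-1)/2$, used in (a) with $J+1$ in place of $J$. For (c), (7) gives $N_A(p)\ge\frac n2\log_2p$, while the choice $q=n$ gives

$$N_D(p)\le2n\Big\lceil\frac{\log_2p}{\log_2(n+1)}\Big\rceil\le\frac{4n\log_2p}{\log_2(n+1)}.\qquad∎$$

Table 1 shows the size of the difference. Its entries are consequences of the theorems and do not come from numerical tests.

| Evaluations | Greatest affine invariant order | An order attained by method 2 |
|---|---|---|
| 150 | 2 | 51 |
| 200 | 2 | 101 |
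| 290 | 4 | $46^2=2116$ |
| 390 | 8 | $31^3=29791$ |
| 480 | 16 | $21^4=194481$ |

Table 1: Orders for $n=100$

The loss is tied to the absence of derivatives. One exact Jacobian at $x_0$, followed by $q$ chord steps, is affine invariant and has order $q+1$. For $2\le q\le n$, corollary 5.1(a) shows that no affine invariant method attains this order with $n+q$ function values. Under full invariance, therefore, a Jacobian cannot be replaced by $n$ differences, however their directions and lengths are chosen.

## 6. CONCLUSIONS

Full affine invariance is compatible with rapid local convergence from function values alone. For deterministic methods on problems with a Lipschitz Jacobian, however, it leaves little room for reusing old information. Method 1 discards its function values after every cycle. It is nevertheless exactly optimal for the budgets in corollary 5.1(a), and its cost is within a factor $2(n+1)/n$ of the best for every order. Restricting the changes of variables to diagonal matrices, as Paloschi and Perkins did, permits a saving by a factor which grows at least like $\log n$.

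The lower bound concerns the worst case over problems of finite smoothness, with $N$ fixed and $x_0\to x_*$. It does not cover analytic functions or randomised methods, and it does not bound the R-order of a single infinite sequence of iterates. The exact value of $N_A(p)$ between the two bounds in (7) remains open.

## REFERENCES

BARNES J.G.P. - "An algorithm for solving nonlinear equations based on the secant method" - Computer J. - 8 - [1965], 66-72

BRENT R.P. - "Some efficient algorithms for solving systems of nonlinear equations" - SIAM J. Numer. Anal. - 10 - [1973], 327-344

BRENT R.P., WINOGRAD S. and WOLFE P. - "Optimal iterative processes for root-finding" - Numer. Math. - 20 - [1973], 327-341

BROYDEN C.G. - "A class of methods for solving nonlinear simultaneous equations" - Math. Comp. - 19 - [1965], 577-593

BROYDEN C.G., DENNIS J.E. and MORÉ J.J. - "On the local and superlinear convergence of quasi-Newton methods" - J. Inst. Math. Appl. - 12 - [1973], 223-245

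CABAY S., JACKSON L.W. - "A polynomial extrapolation method for finding limits and antilimits of vector sequences" - SIAM J. Numer. Anal. - 13 - [1976], 734-752

CASTRO MARÍN R.A. - "Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations" - arXiv:2611.08801 - [2026]

GAY D.M., SCHNABEL R.B. - "Solving systems of nonlinear equations by Broyden's method with projected updates" - Nonlinear Programming 3, Academic Press - [1978]

GRAGG W.B., STEWART G.W. - "A stable variant of the secant method for solving nonlinear equations" - SIAM J. Numer. Anal. - 13 - [1976]

GRIEWANK A. - "Broyden updating, the good and the bad!" - Documenta Math., Extra Volume ISMP - [2012], 301-315

HENRICI P. - "Elements of Numerical Analysis" - Wiley - [1964]

JANKOWSKA J. - "Theory of multivariate secant methods" - SIAM J. Numer. Anal. - 16 - [1979], 547-562

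KUNG H.T., TRAUB J.F. - "Optimal order of one-point and multipoint iteration" - J. ACM - 21 - [1974], 643-651

NEMIROVSKY A.S., YUDIN D.B. - "Problem Complexity and Method Efficiency in Optimization" - Wiley - [1983]

ORTEGA J.M., RHEINBOLDT W.C. - "Iterative Solution of Nonlinear Equations in Several Variables" - Academic Press - [1970]

PALOSCHI J.R., PERKINS J.D. - "Scale invariant Quasi-Newton methods for the solution of nonlinear equations" - INMABB, Bahía Blanca, Informe Técnico Interno 16 - [1988]

SCIEUR D., D'ASPREMONT A. and BACH F. - "Regularized nonlinear acceleration" - arXiv:1606.04133 - [2016]

SHAMANSKII V.E. - "A modification of Newton's method" - Ukrainian Math. J. - 19 - [1967]

SIDI A. - "A convergence study for reduced rank extrapolation on nonlinear systems" - arXiv:1807.03199 - [2018]

SMITH D.A., FORD W.F. and SIDI A. - "Extrapolation methods for vector sequences" - SIAM Review - 29 - [1987], 199-233

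WHITNEY H. - "Analytic extensions of differentiable functions defined in closed sets" - Trans. Amer. Math. Soc. - 36 - [1934], 63-89

WOLFE P. - "The secant method for simultaneous nonlinear equations" - Comm. ACM - 2 - [1959], 12-13

## NOTATION USED

$\bar x$, $\bar f$, $\bar B_0$ denote quantities in the new scale given by (2)

$[x]_i$ and $[A]_{ij}$ denote components of a vector and of a matrix

$|\cdot|$ denotes the Euclidean norm and its induced matrix norm

$\|\cdot\|$ denotes an arbitrary norm and its induced matrix norm

$\|\phi\|_s$ denotes the supremum of the norms of the derivatives of $\phi$ of orders $0$ to $s$

$\rho(y,y')$ denotes $\min\{1,|y-y'|\}$
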